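# Optimal Robustness in Virtual Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In virtual democracy, a voting rule is applied to predictions of the voters' rankings. Kahng et al. (2019) modeled prediction errors as Mallows noise with parameter $\phi$. They proved that Borda count is exponentially unlikely to reverse two alternatives whose average scores differ by order $\kappa\log\kappa$, where $\kappa$ is the length scale of the noise. We show that the exact threshold is $\phi/(1-\phi)=\Theta(\kappa)$, and we determine the limiting error exponent above it. We then remove the threshold altogether: with $n$ voters, an explicit positional scoring rule recovers the true Borda order from a margin of $O(\kappa/\sqrt n)$. Its error exponent is asymptotically optimal among all voting rules, including the leading constant.

## 1 Introduction

A group that faces many similar decisions cannot hold an election for each of them. *Virtual democracy* (Noothigattu et al., 2018; Kahng et al., 2019) replaces each member by a learned model, and lets the models vote. The outcome is useful to the extent that it matches the election that never took place.

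Kahng et al. (2019) gave a guarantee of this kind for Borda count. In their model, each predicted ranking is an independent Mallows perturbation of the corresponding voter's true ranking. The noise level is described by two numbers: the alternatives in true positions $1$ and $\kappa$ are ordered correctly with probability $\beta>1/2$. Their main theorem says that if the true average Borda scores of two alternatives differ by at least $2T(\beta,\epsilon)\,\kappa\log\kappa$, then the noise reverses them with probability at most $\epsilon^n$.

This margin exceeds the scale of the noise in a single ballot, and it does not shrink as the electorate grows. The theorem is therefore silent about close elections, however many voters take part. We ask:

> *What is the smallest margin from which the true Borda order can be recovered, and which voting rule recovers it?*

### 1.1 Our Approach and Results

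Mallows noise is biased near the ends of a ranking, since a voter's favorite can only move down. We treat the $m$ alternatives as a window in a doubly infinite ranking, which has no ends and no bias. Our key lemma computes the conditional law of an alternative's position in the infinite ranking, given the order inside the window.

Our first result (Theorem 4.1) is a sharp form of the theorem of Kahng et al. Borda count is robust at every margin above $\phi/(1-\phi)$, for every $m$. At any smaller margin, it can fail with probability tending to one. When $\kappa\to\infty$ and $m/\kappa\to\infty$, we also find the exact error exponent. This replaces $T\kappa\log\kappa$ by a linear function of $\kappa$ with the best possible coefficient.

Our second result (Theorem 5.1) shows that the threshold can be avoided. The *calibrated Borda count* gives an alternative in position $u$ the score

$$\alpha_u=m-u+H(u)-H(m+1-u),\qquad H(u)\triangleq\sum_{k\ge u}\frac{\phi^k}{1-\phi^k}.\tag{1}$$

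Its expected score on a predicted ranking is exactly the Borda score on the true ranking. It recovers the true Borda order of a pair with probability $1-\delta$ from a margin of

$$O_\beta\left(\kappa\sqrt{\frac{\ln(1/\delta)}{n}}+\kappa\,\frac{\ln(1/\delta)}{n}\right),$$

whatever the number of alternatives.

Finally, we prove matching lower bounds for all voting rules (Theorem 6.1). For margins of at least one, the exponent of calibrated Borda count is optimal up to a universal factor. It is optimal up to a factor $1+o(1)$ in two limits: the large-$\kappa$ limit above, and the small-margin limit for any fixed $m$ and $\phi$.

### 1.2 Related Work

Theorem 4.1 of Kahng et al. (2019) is the closest result, and the strongest we know of for this problem. Its proof adapts an argument of Braverman and Mossel (2009). The displacement tail bound of Bhatnagar and Peled (2015), combined with a Chernoff bound, would already remove the logarithm. It would not identify the threshold or the exponent, or allow margins that vanish with $n$.

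Sima, Rana, and Milenkovic (2024) analyze Borda count when all voters share one true ranking. In that case the expected scores are always in the correct order, so the threshold does not arise. Independent perturbations of arbitrary profiles appear in smoothed social choice (Xia, 2020; Flanigan, Halpern, and Psomas, 2022), where the goal is to satisfy axioms. The idea of inverting a known noise channel goes back at least to Warner (1965), and Xu, Sun, and Cheng (2024) apply it to privatized pairwise comparisons.

The doubly infinite Mallows model is due to Gnedin and Olshanski (2012). They express the law of a displacement as a series, which is equivalent to the unconditional case of our Lemma 3.1. Bufetov and Chen (2024) obtain discrete logistic laws and product formulas for a randomly shifted version of that model. When $1-\phi$ has order $1/m$, Starr (2009) found the scaling limit, and Mukherjee (2016) studied asymptotic independence of positions. Logistic noise and approximate independence are thus known phenomena, and we prove the versions we need. We are not aware of earlier appearances of the conditional law or of the scores (1).

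## 2 Preliminaries

There are $n$ voters and $m\ge2$ alternatives, and $\mathcal L$ is the set of rankings. We write $\sigma^{-1}(x)$ for the position of $x$ in $\sigma$, with position $1$ at the top, and $[m]=\{1,\dots,m\}$. The true profile is $\boldsymbol\sigma^\star\in\mathcal L^n$ and the predicted profile is $\boldsymbol\sigma\in\mathcal L^n$.

### 2.1 Voting Rules

A voting rule maps profiles to rankings. We allow it to be randomized and to depend on all parameters of the model. A positional scoring rule awards $\alpha_u$ points for each appearance in position $u$ and sorts by total score. Borda count, denoted $\mathrm B$, has $\alpha_u=m-u$. Calibrated Borda count, denoted $\mathrm C$, uses (1). All our results hold for arbitrary tie-breaking.

For an ordered pair of alternatives $(x,x')$, let

$$\operatorname{gap}(\sigma)\triangleq\sigma^{-1}(x')-\sigma^{-1}(x),\qquad \operatorname{mar}(\boldsymbol\sigma)\triangleq\frac1n\sum_{i=1}^n\operatorname{gap}(\sigma_i).$$

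The *margin* $\operatorname{mar}(\boldsymbol\sigma)$ is the lead of $x$ over $x'$ in average Borda score.

### 2.2 The Mallows Model

The predictions are independent, with $\Pr[\sigma_i]\propto\phi^{d_{\mathrm{KT}}(\sigma_i,\sigma_i^\star)}$. Here $\phi\in(0,1)$, and $d_{\mathrm{KT}}$ counts the pairs that two rankings order differently (Mallows, 1957). Set

$$\theta\triangleq\ln\frac1\phi,\qquad \gamma(y)\triangleq\frac{y}{e^y-1},\qquad g(y)\triangleq\frac{\gamma(\theta y)}{\theta},\qquad \rho\triangleq g(1)=\frac{\phi}{1-\phi}.$$

When discussing one voter, we name alternatives by their true positions, and write $X_j$ for the predicted position of $j\in[m]$.

There is a random total order $\succ$ on $\mathbb Z$ whose restriction to each finite interval is Mallows, centered at the ranking that prefers smaller integers (Gnedin and Olshanski, 2012, Lemma 3.9). We regard the prediction as its restriction to $[m]$. Let $\mathcal F_I$ be the $\sigma$-field generated by the order on an interval $I$. Three standard properties follow by counting inversions.

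- *Insertion* (Doignon, Pekeč, and Regenwetter, 2004). Given $\mathcal F_I$, the element $\max I+1$ is ranked above exactly $a$ elements of $I$ with probability $\phi^a(1-\phi)/(1-\phi^{|I|+1})$, for $0\le a\le|I|$. The number of elements of $I$ ranked above $\min I-1$ has the same conditional law.
- *Reflection.* Reflecting the labels and reversing the order preserves the law. In particular, $m+1-X_j$ is distributed as $X_{m+1-j}$.
- *Independence.* The orders on two consecutive disjoint intervals are independent.

Applied to an interval, Lemma 3.1 of Kahng et al. reads as follows.

**Lemma 2.1** (Kahng et al. 2019). *For $d\ge1$, $\Pr[j+d\succ j]=g(d)-g(d+1)$.*

Summing over the other alternatives gives

$$\mu_j\triangleq\mathbb E[X_j]=j+g(j)-g(m+1-j).\tag{2}$$

The next lemma, proved in Appendix A, translates our results into the parameters $\beta\in(1/2,1)$ and $\kappa\ge2$.

**Lemma 2.2.** *On $[0,\infty)$, $\gamma'$ increases from $-1/2$ toward $0$, and $\gamma''$ is positive and decreases from $1/6$. If $t_\beta$ solves $-\gamma'(t_\beta)=1-\beta$, then*

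$$\frac{\kappa-1}{t_\beta}<\frac1\theta<\frac{\kappa}{t_\beta}\qquad\text{and}\qquad\frac1\theta-\frac12<\rho<\frac1\theta.$$

For example, $t_{0.9}\approx3.19$.

### 2.3 Error Exponents

For a rule $f$ and $0<\Delta\le m-1$, define

$$\operatorname{err}_f\triangleq\max_{(x,x')}\ \max_{\boldsymbol\sigma^\star:\,\operatorname{mar}(\boldsymbol\sigma^\star)\ge\Delta}\Pr\big[f(\boldsymbol\sigma)\text{ ranks }x'\text{ above }x\big],\qquad \mathcal E_f\triangleq\limsup_{n\to\infty}\Big(-\frac1n\ln\operatorname{err}_f\Big).$$

The *diffuse limit* refers to any sequence of parameters with

$$\theta\to0,\qquad\theta m\to\infty,\qquad\theta\Delta\to t\in(0,\infty).$$

For fixed $\beta$, the first two conditions say that $\kappa\to\infty$ and $m/\kappa\to\infty$. As $\kappa\to\infty$, the theorem of Kahng et al. is nonvacuous only if $m/\kappa\to\infty$. Terms written $o(1)$ never depend on $n$, the profile, or the rule.

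For $0\le s<1$, let

$$\Lambda(s)\triangleq\ln\frac{\pi s}{\sin\pi s}=-\sum_{k\ge1}\ln\Big(1-\frac{s^2}{k^2}\Big),\qquad\Lambda_1(s)\triangleq-\ln(1-s).$$

These are the cumulant generating functions of the standard logistic and exponential laws. Our two exponents are

$$J(t)\triangleq\sup_{0\le s<1}\{st-2\Lambda(s)\},\qquad J_{\mathrm B}(t)\triangleq\sup_{0\le s<1}\{st-\Lambda(s)-\Lambda_1(s)\}.$$

The function $J_{\mathrm B}$ vanishes on $[0,1]$ and then increases continuously to infinity. The series gives $\Lambda(s)\le\frac74s^2/(1-s)$, so taking $s=t/(7+t)$ yields

$$J(t)\ge\frac{t^2}{14+2t},\qquad\text{and hence}\qquad\tfrac12J(t)\ge L\ \text{ whenever }\ t\ge6\sqrt L+4L.\tag{3}$$

## 3 From Mallows to Calibrated Scores

For an interval $I\ni j$, the displacement of $j$ within $I$ is

$$D_j^I\triangleq|\{k\in I:k>j,\ k\succ j\}|-|\{k\in I:k<j,\ j\succ k\}|.$$

Thus $D_j^{[m]}=X_j-j$. Write $D_j=D_j^{\mathbb Z}$. This is well defined and integrable, since by Lemma 2.1 both sets have expected size $\rho$.

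Let $G_1,G_2,\dots$ be independent geometric variables with $\Pr[G_k\ge a]=\phi^{ka}$ for $a=0,1,\dots$. Let $W_u=\sum_{k\ge u}G_k$, so that $\mathbb E[W_u]=H(u)$, and let $(W'_u)$ be an independent copy of $(W_u)$.

**Lemma 3.1.** *Let $I\ni j$ be a finite interval, and let $u$ and $v$ be the positions of $j$ in the order on $I$, counted from the top and from the bottom. Given $\mathcal F_I$, the variable $D_j-D_j^I$ is distributed as $W_v-W'_u$.*

*Proof.* Fix a complex number $z$ with $|z|=1$, and define

$$N_I\triangleq z^{D_j^I}\prod_{k\ge v}\frac{1-\phi^k}{1-\phi^kz}\prod_{k\ge u}\frac{1-\phi^k}{1-\phi^k/z}.$$

Together the two products form the characteristic function of $W_v-W'_u$, so $|N_I|\le1$.

Add $\max I+1$ to $I$, noting that $|I|+1=u+v$. There are two cases.

- With probability $(1-\phi^v)/(1-\phi^{u+v})$, the new element is ranked below $j$. Then only $v$ increases, and $N_I$ is multiplied by $(1-\phi^vz)/(1-\phi^v)$.
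- With probability $\phi^v(1-\phi^u)/(1-\phi^{u+v})$, it is ranked above $j$. Then $u$ and $D_j^I$ both increase by one, and $N_I$ is multiplied by $(z-\phi^u)/(1-\phi^u)$.

The expected multiplier is

$$\frac{(1-\phi^vz)+\phi^v(z-\phi^u)}{1-\phi^{u+v}}=1.$$

By reflection, the same holds when we add $\min I-1$. Hence $N_I$ is a bounded martingale as $I$ grows to $\mathbb Z$ one element at a time.

Almost surely $j$ belongs to finitely many inversions, so $u,v\to\infty$ and $D_j^I\to D_j$. The martingale therefore converges to $z^{D_j}$, and $\mathbb E[z^{D_j}\mid\mathcal F_I]=N_I$. Characteristic functions determine distributions. $\square$

Define $h(u)\triangleq m-\alpha_u=u+H(m+1-u)-H(u)$. Its increments are

$$h(u+1)-h(u)=\tfrac12\coth\tfrac{\theta u}2+\tfrac12\coth\tfrac{\theta(m-u)}2>1.\tag{4}$$

**Lemma 3.2.** *For every $j\in[m]$, $\mathbb E[h(X_j)]=j$. Moreover, for $0\le s<1$,*

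$$\mathbb E\big[e^{\pm s\theta(h(X_j)-j)}\big]\le\mathbb E\big[e^{s\theta D_j}\big]\le e^{\Lambda(s)},$$

*and $\theta D_j$ converges in distribution to a standard logistic variable as $\theta\to0$.*

*Proof.* Lemma 3.1 with $I=[m]$ gives $\mathbb E[D_j\mid\mathcal F_{[m]}]=h(X_j)-j$. With $I=\{j\}$, it shows that $D_j$ has the symmetric law of $W_1-W'_1$. This proves the first claim and, by Jensen's inequality, the first inequality. Next,

$$\mathbb E\big[e^{s\theta D_j}\big]=\prod_{k\ge1}\frac{(1-\phi^k)^2}{(1-\phi^{k-s})(1-\phi^{k+s})}=\prod_{k\ge1}\left(1-\frac{\sinh^2(s\theta/2)}{\sinh^2(k\theta/2)}\right)^{-1}.$$

The ratio $\sinh(s\theta/2)/\sinh(k\theta/2)$ is at most $s/k$ by convexity, and tends to $s/k$ as $\theta\to0$. So the product is at most $e^{\Lambda(s)}$, and tends to it by dominated convergence. Convergence of moment generating functions on $(-1,1)$ implies convergence in distribution. $\square$

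As an example, take $m=4$ and $\phi=1/2$, so that $\alpha=(94,49,14,-31)/21$. The laws of $X_1$ and $X_2$ are $(8,4,2,1)/15$ and $(28,38,25,14)/105$. The expected scores are exactly $3$ and $2$.

The following concentration bound serves both Borda count and its calibrated version.

**Lemma 3.3.** *Let $F:[m]\to\mathbb R$ be such that $F$ and $h-F$ are nondecreasing. Fix a true profile, and let*

$$\bar S=\frac1n\sum_{i=1}^n\Big(F(\sigma_i^{-1}(x'))-F(\sigma_i^{-1}(x))\Big).$$

*If $\mathbb E[\bar S]\ge a>0$, then $\Pr[\bar S\le0]\le\exp(-\frac n2J(\theta a))$.*

*Proof.* Write $h(X_j)-j=U_j+U'_j$, where $U_j=F(X_j)-\mathbb E[F(X_j)]$. Both summands have mean zero and are nondecreasing functions of $X_j$. For every real $\lambda$, the variable $\lambda e^{\lambda U_j}$ is also nondecreasing in $X_j$, so its covariance with $U'_j$ is nonnegative. Hence

$$\mathbb E\big[e^{\lambda(h(X_j)-j)}\big]\ge\mathbb E\big[e^{\lambda U_j}(1+\lambda U'_j)\big]\ge\mathbb E\big[e^{\lambda U_j}\big].$$

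By Cauchy–Schwarz and Lemma 3.2, $\mathbb E[e^{s\theta(U_j-U_k)/2}]\le e^{\Lambda(s)}$ for all $j,k$. Since the voters are independent, Markov's inequality gives

$$\Pr[\bar S\le0]\le\exp\big(-n(s\theta a/2-\Lambda(s))\big).$$

Optimize over $s$. $\square$

Exact exponents require the joint behavior of two alternatives in one ballot. The next two lemmas describe it, and are proved in Appendix A.

**Lemma 3.4.** *In the diffuse limit, uniformly over $j\ne k$, nondecreasing $F\ge0$, and nonincreasing $G\ge0$,*

$$\mathbb E[F(X_j)G(X_k)]\le(1+o(1))\,\mathbb E[F(X_j)]\,\mathbb E[G(X_k)].$$

Let $Y_{jk}\triangleq(X_j-j)-(X_k-k)$. This is the amount by which noise reduces the gap when $x$ and $x'$ have true positions $j$ and $k$. Let $\ell\triangleq\lceil\sqrt{m/\theta}\,\rceil$, so that $\theta\ell\to\infty$ and $\ell/m\to0$ in the diffuse limit. Call $(j,k)$ *interior* if

$$\min\{j,\ k,\ m+1-j,\ m+1-k,\ |j-k|\}\ge\ell.$$

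**Lemma 3.5.** *In the diffuse limit, $\theta Y_{1m}$ converges in distribution to a sum of two independent standard exponential variables. Along any sequence of interior pairs, $\theta Y_{jk}$ converges in distribution to a sum of two independent standard logistic variables.*

## 4 Robustness of Borda Count

We begin with the ordinary Borda count, which needs no knowledge of the noise level.

**Theorem 4.1.** *Let $\rho=\phi/(1-\phi)$.*

*(a) For all $n,m,\phi$ and all $\Delta>\rho$,*

$$\operatorname{err}_{\mathrm B}\le\exp\Big(-\frac n2\,J\Big(\frac{\theta(\Delta-\rho)}4\Big)\Big).$$

*(b) For all $\phi$, all $0<\Delta<\rho$, and all sufficiently large $m$, $\operatorname{err}_{\mathrm B}\to1$ as $n\to\infty$.*

*(c) In the diffuse limit, $\operatorname{err}_{\mathrm B}\le\exp(-n(J_{\mathrm B}(t)-o(1)))$ for all $n$, and $\mathcal E_{\mathrm B}\to J_{\mathrm B}(t)$.*

By (3) and Lemma 2.2, part (a) gives the conclusion of Kahng et al., namely $\operatorname{err}_{\mathrm B}\le\epsilon^n$, as soon as

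$$\Delta\ge\frac{\kappa}{t_\beta}\Big(1+24\sqrt{\ln(1/\epsilon)}+16\ln(1/\epsilon)\Big).$$

Part (c) identifies the best coefficient. Fix $\beta$ and $\epsilon\in(0,1)$, and let $\kappa\to\infty$ and $m/\kappa\to\infty$. Then the smallest margin that guarantees error at most $\epsilon^n$ for every $n$ is

$$\big(J_{\mathrm B}^{-1}(\ln(1/\epsilon))+o(1)\big)\frac{\kappa}{t_\beta}.$$

The main step toward (a) is to control the bias. Equation (2) allows each of the two alternatives a bias of nearly $\rho$, which suggests a threshold of $2\rho$. Part of that bias, however, contracts all scores by a common factor and does not affect their order.

**Lemma 4.2.** *If $m-1>\rho$, there is $c\in[1/4,1]$ such that $\mu_k-\mu_j\ge c(k-j-\rho)$ for all $j,k\in[m]$.*

*Proof.* Let $R=(m-1)/2>\rho/2$. By (2), $\mu_j=R+1+\nu(j-R-1)$, where

$$\nu(y)\triangleq y+g(R+1+y)-g(R+1-y),\qquad|y|\le R.$$

The function $\nu$ is odd. By Lemma 2.2, it satisfies $0<\nu'<1$ and is concave on $[0,R]$. Also $\nu(R)=R-b$, where $b=\rho-g(m)<\rho$. It suffices to find $c\in[1/4,1]$ with

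$$|\nu(y)-cy|\le c\rho/2\qquad\text{for }0\le y\le R.$$

If $b\le\rho/2$, take $c=1$, since $0\le y-\nu(y)\le b$.

Otherwise take $c=(R-b)/(R-\rho/2)\in(0,1)$. Concavity gives

$$\nu(y)\ge\frac yR(R-b)=cy-\frac yR\cdot\frac{c\rho}2\ge cy-\frac{c\rho}2.$$

In the other direction, $\nu(y)\le\min\{y,R-b\}$, so

$$\nu(y)-cy\le(1-c)(R-b)=c(b-\rho/2)\le c\rho/2.$$

It remains to bound $c$ from below. By convexity of the exponential and $\theta<1/\rho$,

$$\frac{g(m)}\rho=\frac{m}{\sum_{i=0}^{m-1}e^{\theta i}}\ge\frac2{1+e^{2R/\rho}}.$$

Thus $b\le\rho\tanh(R/\rho)$. The tangent to $\tanh$ at the point where it equals $1/2$ shows that $\tanh y\le3y/4+1/8$ for $y\ge0$. Hence $R-b\ge(R-\rho/2)/4$. $\square$

*Proof of Theorem 4.1.* For (a), note that $m-1\ge\Delta>\rho$. Averaging Lemma 4.2 over the voters gives $\mathbb E[\operatorname{mar}(\boldsymbol\sigma)]\ge(\Delta-\rho)/4$. By (4), Lemma 3.3 applies with $F(u)=u$, and it gives the bound.

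For (b), use two types of voters. Type 1 ranks $x$ first and $x'$ last. Type 2 ranks $x'$ in position $\ell$ and $x$ in position $m+1-\ell$. Define $q$ by

$$q(m-1)-(1-q)(m+1-2\ell)=\Delta,\tag{5}$$

and take $\lceil qn\rceil$ voters of Type 1 and the rest of Type 2. As $m\to\infty$, we have $\ell\to\infty$, $\ell/m\to0$, and $q\to1/2$, so this profile exists for large $m$.

The true margin is at least $\Delta$, and tends to $\Delta$ as $n\to\infty$. By (2) and the law of large numbers, the noisy margin converges in probability to

$$\Delta-2q\big(\rho-g(m)\big)+2(1-q)\big(g(\ell)-g(m+1-\ell)\big).$$

As $m\to\infty$ this tends to $\Delta-\rho<0$, which proves (b).

Part (c) shows that the same profile is asymptotically the worst one. Its proof is in Appendix B. $\square$

## 5 Robustness of Calibrated Borda Count

We keep the same target, the Borda order of the true profile, but score the predictions with (1). Let

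$$V\triangleq\max_{j\ne k}\operatorname{Var}\big(h(X_j)-h(X_k)\big)>0.$$

**Theorem 5.1.** *Calibrated Borda count satisfies the following bounds for every $n$.*

*(a) For all $m,\phi$ and all $\Delta>0$,*

$$\operatorname{err}_{\mathrm C}\le\exp\Big(-\frac n2J(\theta\Delta)\Big)\le\exp\Big(-\frac n{32}\min\{\theta\Delta,(\theta\Delta)^2\}\Big).$$

*(b) In the diffuse limit, $\operatorname{err}_{\mathrm C}\le\exp(-n(J(t)-o(1)))$.*

*(c) For fixed $m$ and $\phi$, as $\Delta\to0$, $\operatorname{err}_{\mathrm C}\le\exp\big(-n(1-o(1))\Delta^2/(2V)\big)$.*

The error is exponentially small at *every* positive margin. By (3) and Lemma 2.2, it is at most $\delta$ whenever

$$\Delta\ge\frac\kappa{t_\beta}\left(6\sqrt{\frac{\ln(1/\delta)}n}+4\,\frac{\ln(1/\delta)}n\right).$$

Replacing $\delta$ by $\delta/\binom m2$ covers all sufficiently separated pairs at once.

*Proof of Theorem 5.1.* By Lemma 3.2, the expected lead of $x$ in average calibrated score equals the true margin. Part (a) follows from Lemma 3.3 with $F=h$, together with (3).

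For the other parts, let

$$\psi_{jk}(\lambda)\triangleq\ln\mathbb E\big[e^{\lambda(h(X_j)-j)-\lambda(h(X_k)-k)}\big].$$

Markov's inequality gives, for every $\lambda\ge0$,

$$\operatorname{err}_{\mathrm C}\le\exp\Big(-n\big(\lambda\Delta-\max_{j\ne k}\psi_{jk}(\lambda)\big)\Big).$$

Since $h$ is increasing, Lemmas 3.2 and 3.4 give $\psi_{jk}(s\theta)\le2\Lambda(s)+o(1)$ in the diffuse limit, uniformly in $j,k,s$. Optimizing over $s$ proves (b). For fixed $m$ and $\phi$, Taylor expansion gives $\psi_{jk}(\lambda)\le V\lambda^2/2+O(\lambda^3)$. Taking $\lambda=\Delta/V$ proves (c). $\square$

In practice the noise level is estimated. The following proposition, proved in Appendix C, shows that a small relative error $\eta$ in $\theta$ costs an additional margin of $O(\eta/\theta)$.

**Proposition 5.2.** *Suppose the scores (1) are computed with $\hat\theta$ in place of $\theta$. Let $\theta_0=\min\{\theta,\hat\theta\}$ and $\eta=|\theta-\hat\theta|/\theta_0$. If $\theta_0\Delta>\pi^2\eta/3$, the error of the resulting rule is at most $\exp(-\frac n2J(\theta_0\Delta-\pi^2\eta/3))$.*

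## 6 Limits on the Robustness of All Rules

A general rule can use the entire predicted profile, including the positions of all other alternatives. Each part of Theorem 5.1 nevertheless has a matching lower bound.

**Theorem 6.1.** *Let $f$ be any voting rule.*

*(a) For all $n,m,\phi$ and all $1\le\Delta\le m-1$,*

$$\operatorname{err}_f\ge\tfrac14\exp\big(-8n\min\{\theta\Delta,(\theta\Delta)^2\}\big).$$

*(b) In the diffuse limit, $\mathcal E_f\le J(t)+o(1)$.*

*(c) For fixed $m$ and $\phi$, as $\Delta\to0$, $\mathcal E_f\le(1+o(1))\Delta^2/(2V)$.*

The proof is in Appendix D. Part (a) compares two unanimous profiles. For (b), we draw the true rankings uniformly at random. Given the predictions, the truth is then itself a Mallows perturbation, and it can have a large margin in either direction. For (c), we tilt the noise so that two populations with opposite margins produce exactly the same distribution of predictions.

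## 7 Discussion

Prediction errors affect Borda count through both fluctuation and bias. A larger electorate reduces the fluctuation, but the bias remains, and it accounts for the threshold $\phi/(1-\phi)$. Calibration removes the bias by adding points near the top of each ballot and subtracting them near the bottom. The resulting rule is still positional, and each of its scores is an unbiased estimate of a true Borda score.

Our results leave two questions open. First, we identify the optimal exponent exactly in two limits, but not for every fixed triple $(m,\phi,\Delta)$. Second, the scores (1) rely on the Mallows form of the noise. Proposition 5.2 allows an inaccurate parameter, but does not address prediction errors from a different family.

# Appendix

## A Omitted Proofs from Sections 2 and 3

### A.1 Proof of Lemma 2.2

We have $\gamma(y)=\frac y2\coth\frac y2-\frac y2$. Thus $\gamma(0)=1$, $\gamma'(0)=-1/2$, $\gamma''(0)=1/6$, and $\gamma'(y)\to0$ as $y\to\infty$. For $y>0$,

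$$\gamma''(y)=\frac{\frac y2\cosh\frac y2-\sinh\frac y2}{2\sinh^3\frac y2}>0.$$

Differentiating again shows that $\gamma'''(y)$ has the sign of

$$3\sinh y-y\cosh y-2y=\sum_{k\ge2}\frac{(2-2k)\,y^{2k+1}}{(2k+1)!}<0.$$

By Lemma 2.1,

$$1-\beta=g(\kappa-1)-g(\kappa)=\int_{\kappa-1}^{\kappa}-\gamma'(\theta y)\,dy.$$

The integrand is strictly decreasing, so $(\kappa-1)\theta<t_\beta<\kappa\theta$. Finally, $\theta\rho=\gamma(\theta)\in(1-\theta/2,1)$. $\square$

### A.2 Proof of Lemma 3.4

Let $r=\min\{m-1,\lceil\theta^{-1/2}\rceil\}$, so that $r\to\infty$ and $\theta r\to0$.

Suppose first that $d=|j-k|\ge r$. Let $I$ be the interval with endpoints $j$ and $k$, and extend it to $[m]$ by insertions. The insertion positions, counted from the top, are independent of each other and of $\mathcal F_I$. An insertion at position $p$ moves an element from position $u$ to $u+\mathbf 1[p\le u]$. This map is nondecreasing in $u$ and nonincreasing in $p$. Given $\mathcal F_I$, both $X_j$ and $X_k$ are therefore nonincreasing functions of the insertion positions.

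Harris's (1960) inequality says that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Hence

$$\mathbb E[F(X_j)G(X_k)\mid\mathcal F_I]\le\mathbb E[F(X_j)\mid\mathcal F_I]\;\mathbb E[G(X_k)\mid\mathcal F_I].$$

The two factors are nonnegative, and depend only on the positions within $I$ of $j$ and of $k$, respectively.

Let $Z_d=1+\phi+\dots+\phi^{d-1}$. Counting inversions, $\min I$ and $\max I$ occupy positions $a\ne b$ within $I$ with probability

$$\frac{\phi^{(a-1)+(d+1-b)-\mathbf 1[a>b]}}{Z_{d+1}Z_d}.$$

The marginal probabilities are $\phi^{a-1}/Z_{d+1}$ and $\phi^{d+1-b}/Z_{d+1}$. So the joint law is at most $Z_{d+1}/(\phi Z_d)\le(1+1/r)/\phi$ times the product of the marginals. Taking expectations proves the claim with this factor.

If $d<r$, at most $r-1$ adjacent swaps in the true ranking move the two alternatives to distance $r$. Each swap changes the probability of every prediction by a factor $\phi^{\pm1}$. Each of the three expectations in the lemma therefore changes by a factor between $\phi^{r-1}$ and $\phi^{-(r-1)}$. In all cases the inequality holds with the factor $(1+1/r)\phi^{-3r}=1+o(1)$. $\square$

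### A.3 Proof of Lemma 3.5

Let $j\in I\subseteq I'$ be intervals such that every element of $I'\setminus I$ is at distance at least $r$ from $j$. Lemma 2.1 gives

$$\theta\,\mathbb E\big|D_j^{I'}-D_j^I\big|\le2\theta g(r)=2\gamma(\theta r),\tag{6}$$

which tends to zero when $\theta r\to\infty$.

Split $[m]$ midway between $j$ and $k$ into intervals $I_1\ni j$ and $I_2\ni k$. In both cases of the lemma $\theta|j-k|\to\infty$. By (6), the difference between $\theta Y_{jk}$ and $\theta D_j^{I_1}-\theta D_k^{I_2}$ tends to zero in mean. The last two terms are independent.

If $(j,k)=(1,m)$, then $D_1^{I_1}$ and $-D_m^{I_2}$ are geometric with ratio $\phi$, truncated at about $m/2$. After scaling by $\theta$, each converges to a standard exponential variable.

If $(j,k)$ is interior, then (6) with $I'=\mathbb Z$ shows that $\theta D_j^{I_1}$ and $\theta D_k^{I_2}$ have the same limiting laws as $\theta D_j$ and $\theta D_k$. By Lemma 3.2 these are standard logistic, and in particular symmetric. $\square$

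## B Proof of Theorem 4.1(c)

**Upper bound on the error.** Fix $s\in(0,1)$ and put $\lambda=s\theta$. Abbreviate $\Lambda=\Lambda(s)$ and $\Lambda_1=\Lambda_1(s)$. We have $\Lambda\le\Lambda_1$, because $e^{\Lambda-\Lambda_1}=\Gamma(1+s)\Gamma(2-s)$ and Euler's gamma function is at most $1$ on $[1,2]$.

For every $j$, the displacement $X_j-j$ is at most $D_j^{\{j,\dots,m\}}$. This is a truncated geometric variable, and is stochastically dominated by an exponential variable of mean $1/\theta$. Thus $\ln\mathbb E[e^{\lambda(X_j-j)}]\le\Lambda_1$.

For $j>\ell$ we can do better. If $X_j\ge\ell/2$, then $X_j\le h(X_j)+H(X_j)$, and

$$\theta H(X_j)\le\frac{\theta\,\phi^{\ell/2}}{(1-\phi)(1-\phi^{\ell/2})}=o(1).$$

If $X_j<\ell/2$, then $e^{\lambda(X_j-j)}\le e^{-s\theta\ell/2}=o(1)$. Lemma 3.2 now gives $\ln\mathbb E[e^{\lambda(X_j-j)}]\le\Lambda+o(1)$, uniformly in $j>\ell$.

By reflection and Lemma 3.4,

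$$\ln\mathbb E[e^{\lambda Y_{jk}}]\le2\Lambda+(\Lambda_1-\Lambda)\big(\mathbf 1[j\le\ell]+\mathbf 1[k>m-\ell]\big)+o(1).$$

The two indicators are at most $1-(j-\ell)/m$ and $(k+\ell)/m$, respectively. Since $\ell/m\to0$, uniformly in $j\ne k$ we get

$$\ln\mathbb E[e^{\lambda Y_{jk}}]\le\Lambda+\Lambda_1+(\Lambda_1-\Lambda)\frac{k-j}m+o(1).$$

Consider a profile with true margin $\Delta'\ge\Delta$. The average of $k-j$ over its voters is $\Delta'$, and an error requires the average of their variables $Y_{jk}$ to be at least $\Delta'$. Markov's inequality gives

$$\frac1n\ln\Pr[\operatorname{mar}(\boldsymbol\sigma)\le0]\le-\Big(\lambda-\frac{\Lambda_1-\Lambda}m\Big)\Delta'+\Lambda+\Lambda_1+o(1)\le-st+\Lambda+\Lambda_1+o(1).$$

The last step uses $\lambda m\to\infty$ and $\Delta'\ge\Delta$. As $s$ was arbitrary, $\operatorname{err}_{\mathrm B}\le\exp(-n(J_{\mathrm B}(t)-o(1)))$ for all $n$.

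**Lower bound on the error.** The following lemma is also used in Appendix D.

**Lemma B.1.** *For each member of a sequence in the diffuse limit, let $w$ be a distribution on ordered pairs of distinct positions. Let $S_n$ be a sum of $n$ independent variables, each distributed as some $Y_{jk}$, where the fraction distributed as $Y_{jk}$ tends to $w_{jk}$ as $n\to\infty$. Suppose that $w_{1m}\to q_0$ and that the total weight of interior pairs tends to $1-q_0$. With $\Psi_0=2q_0\Lambda_1+2(1-q_0)\Lambda$,*

$$\limsup_{n\to\infty}\Big(-\frac1n\ln\Pr[S_n>n(\Delta+1)]\Big)\le\sup_{0\le s<1}\{st-\Psi_0(s)\}+o(1).$$

*Proof.* As $n\to\infty$, $\frac1n\ln\mathbb E[e^{\lambda S_n}]$ converges to

$$\Psi(\lambda)=\sum_{j\ne k}w_{jk}\ln\mathbb E[e^{\lambda Y_{jk}}],$$

which is finite and differentiable on $\mathbb R$. Under this condition, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives, for all $a<a'$,

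$$\limsup_{n\to\infty}\Big(-\frac1n\ln\Pr[S_n>na]\Big)\le\sup_{\lambda\ge0}\{\lambda a'-\Psi(\lambda)\}.$$

So it suffices to bound the supremum over $s\ge0$ of the concave function $\chi(s)=s\theta(\Delta+2)-\Psi(s\theta)$.

Suppose that $s'\ge0$ varies along the sequence, or along a subsequence, and that $s'\to s\in[0,1)$. We claim that

$$\liminf\Psi(s'\theta)\ge\Psi_0(s).\tag{7}$$

To see this, apply Lemma 3.5 and Fatou's lemma to the pair $(1,m)$ and to the interior pair that minimizes $\mathbb E[e^{s'\theta Y_{jk}}]$. The remaining pairs have total weight $o(1)$. For each of them, Jensen's inequality and (2) eventually give $\ln\mathbb E[e^{s'\theta Y_{jk}}]\ge-2s'\theta\rho\ge-2$. This proves (7).

Since $\Psi_0(s)\to\infty$ as $s\to1$, choose $s_0\in(0,1)$ with $\Psi_0(s_0)>s_0t$. By (7), eventually $\chi(s_0)<0=\chi(0)$, so $\chi$ attains its supremum in $[0,s_0]$. Every subsequence has a further subsequence along which the maximizers converge. Applying (7) to these maximizers proves the lemma. $\square$

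Now take the profile defined by (5). In the diffuse limit $q\to1/2$, and the Type 2 pair $(m+1-\ell,\ell)$ is eventually interior. For large $n$ the true margin is below $\Delta+1$, so Borda count errs whenever $S_n>n(\Delta+1)$. Lemma B.1 with $q_0=1/2$ gives $\mathcal E_{\mathrm B}\le J_{\mathrm B}(t)+o(1)$. $\square$

## C Proof of Proposition 5.2

Let $\hat\phi=e^{-\hat\theta}$, let $\hat h$ be the corresponding version of $h$, and put

$$\delta_k=\frac{\hat\phi^k}{1-\hat\phi^k}-\frac{\phi^k}{1-\phi^k}.$$

By Lemma 3.2 and reflection,

$$\mathbb E[\hat h(X_j)]-j=\sum_{k=1}^{m-1}\delta_k\big(\Pr[X_{m+1-j}\le k]-\Pr[X_j\le k]\big).$$

The probability $\Pr[X_j\le k]$ is nonincreasing in $j$. Indeed, exchanging $j$ and $j+1$ in a ranking with $X_{j+1}\le k<X_j$ removes exactly one inversion. Each difference of probabilities above is therefore at most

$$\Pr[X_1\le k]-\Pr[X_m\le k]=\frac{(1-\phi^k)(1-\phi^{m-k})}{1-\phi^m}\le1-\phi^k$$

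in absolute value. Consequently,

$$\big|\mathbb E[\hat h(X_j)]-j\big|\le\sum_{k\ge1}\frac{|\hat\phi^k-\phi^k|}{1-\hat\phi^k}\le|\theta-\hat\theta|\sum_{k\ge1}\frac{k}{e^{k\theta_0}-1}\le\frac{\pi^2\eta}{6\theta_0},$$

where the last step compares a decreasing series with its integral.

On $(0,\infty)$, $\coth y$ is decreasing and $y\coth y$ is increasing. By (4), the increments of $F=(\theta_0/\theta)\hat h$ thus lie between zero and those of $h$. Apply Lemma 3.3 with $a=(\theta_0\Delta-\pi^2\eta/3)/\theta$. $\square$

## D Proof of Theorem 6.1

**Part (a).** Let $d=\lceil\Delta\rceil\le2\Delta$. Let $\tau$ be a ranking with $\operatorname{gap}(\tau)=d$, and obtain $\tau'$ by exchanging $x$ and $x'$. The two rankings disagree on $2d-1$ pairs, each at some distance $r\le d$ in $\tau$.

The Kullback–Leibler divergence between their Mallows distributions is $\theta\,\mathbb E_\tau[d_{\mathrm{KT}}(\sigma,\tau')-d_{\mathrm{KT}}(\sigma,\tau)]$. By Lemmas 2.1 and 2.2, a pair at distance $r$ contributes

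$$1-2\big(g(r)-g(r+1)\big)=\int_r^{r+1}\big(1+2\gamma'(\theta y)\big)\,dy\le\min\Big\{1,\frac{\theta(r+1)}3\Big\}\le\min\{1,\theta d\}$$

to the expectation. The divergence is therefore at most $8\min\{\theta\Delta,(\theta\Delta)^2\}$.

The inequality of Bretagnolle and Huber (1979) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Apply it to the unanimous profiles $(\tau,\dots,\tau)$ and $(\tau',\dots,\tau')$, with $E$ the event that $f$ ranks $x'$ above $x$.

**Part (b).** Draw the true rankings independently and uniformly. The Mallows kernel is symmetric, so the predictions are also independent and uniform. Given $\boldsymbol\sigma$, the true rankings are independent, and $\sigma_i^\star$ is Mallows with center $\sigma_i$. Whichever way $f$ orders $x$ and $x'$, it is wrong on one of the two events below. Hence

$$\operatorname{err}_f\ge\mathbb E\Big[\min\big\{\Pr[\operatorname{mar}(\boldsymbol\sigma^\star)\ge\Delta\mid\boldsymbol\sigma],\ \Pr[\operatorname{mar}(\boldsymbol\sigma^\star)\le-\Delta\mid\boldsymbol\sigma]\big\}\Big].$$

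Call $\boldsymbol\sigma$ *typical* if the frequency of every ranking is within $n^{-1/4}$ of $1/m!$. The probability of this event tends to one as $n\to\infty$. For each $n$, fix a typical profile for which the minimum above is smallest. Along these profiles $\operatorname{mar}(\boldsymbol\sigma)\to0$.

Given these profiles, $S_n=n(\operatorname{mar}(\boldsymbol\sigma)-\operatorname{mar}(\boldsymbol\sigma^\star))$ satisfies the assumptions of Lemma B.1, with $w$ uniform and $q_0=0$. So does $-S_n$, because $-Y_{jk}=Y_{kj}$. For large $n$, the event $\pm S_n>n(\Delta+1)$ implies $\mp\operatorname{mar}(\boldsymbol\sigma^\star)\ge\Delta$. Thus $\mathcal E_f\le J(t)+o(1)$.

**Part (c).** Let $K(\tau,\sigma)$ be the probability of the prediction $\sigma$ when the truth is $\tau$. The matrix $K$ is known to be invertible (Zagier, 1992). Indeed, up to a positive factor it is a principal submatrix of the $\binom m2$-fold tensor power of the positive definite matrix $\left(\begin{smallmatrix}1&\phi\\\phi&1\end{smallmatrix}\right)$.

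Let $S(\sigma)=h(\sigma^{-1}(x'))-h(\sigma^{-1}(x))$. Under $K(\tau,\cdot)$ it has mean $\operatorname{gap}(\tau)$, and we denote its variance by $V_\tau$. Fix a distribution $w$ on $\mathcal L$ that has full support and is invariant under exchanging $x$ and $x'$. Since $V_\tau$ is also invariant under this exchange, we can make $V_w\triangleq\sum_\tau w(\tau)V_\tau$ arbitrarily close to $V$.

We use an exponential change of measure. Define the stochastic matrix

$$K_\lambda(\tau,\sigma)\triangleq K(\tau,\sigma)\exp\big(\lambda(\operatorname{gap}(\tau)-S(\sigma))-\psi_\tau(\lambda)\big),$$

where the normalizer $\psi_\tau$ is analytic and $\psi_\tau(\lambda)=V_\tau\lambda^2/2+O(|\lambda|^3)$. For small $|\lambda|$, $K_\lambda$ is invertible, and

$$w_\lambda\triangleq wKK_\lambda^{-1}=w+O(|\lambda|)$$

is a probability vector. Its entries are positive by continuity, and they sum to one because $K_\lambda^{-1}\mathbf 1=\mathbf 1$.

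Let $Q_\lambda$ be the law of $(\tau,\sigma)$ when $\tau\sim w_\lambda$ and $\sigma\sim K_\lambda(\tau,\cdot)$. For every such $\lambda$, the marginal law of $\sigma$ is $wK$, under which $S$ has mean zero. It follows that

$$\mathbb E_{Q_\lambda}[\operatorname{gap}(\tau)]=\sum_\tau w_\lambda(\tau)\,\psi'_\tau(\lambda)=V_w\lambda+O(\lambda^2),$$

$$I_\lambda\triangleq\mathbb E_{Q_\lambda}\Big[\ln\frac{K_\lambda(\tau,\sigma)}{K(\tau,\sigma)}\Big]=\sum_\tau w_\lambda(\tau)\big(\lambda\psi'_\tau(\lambda)-\psi_\tau(\lambda)\big)=\frac{V_w\lambda^2}2+O(|\lambda|^3).$$

For small $\Delta$, choose $\lambda=\Delta/V_w+O(\Delta^2)$ so that the mean gap exceeds $\Delta$ under $Q_\lambda$ and is below $-\Delta$ under $Q_{-\lambda}$.

The output of $f$ has the same law under $Q_\lambda^{\otimes n}$ and $Q_{-\lambda}^{\otimes n}$. Suppose it ranks $x'$ above $x$ with probability at least $1/2$; otherwise use $-\lambda$ and exchange the roles of the two alternatives. Fix $\eta>0$, and let $E$ be the event that all of the following hold:

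- $f$ ranks $x'$ above $x$;
- the true margin is at least $\Delta$;
- $\sum_i\ln\big(K_\lambda(\sigma_i^\star,\sigma_i)/K(\sigma_i^\star,\sigma_i)\big)\le n(I_\lambda+\eta)$.

By the law of large numbers, $Q_\lambda^{\otimes n}(E)\ge1/3$ for large $n$. If the true rankings are still drawn from $w_\lambda$ but the predictions are drawn from $K$, then $E$ has probability at least $\frac13e^{-n(I_\lambda+\eta)}$. This probability is at most $\operatorname{err}_f$. Letting $n\to\infty$ and then $\eta\to0$,

$$\mathcal E_f\le\max\{I_\lambda,I_{-\lambda}\}=\frac{\Delta^2}{2V_w}+O(\Delta^3).$$

Since $V_w$ can be taken arbitrarily close to $V$, part (c) follows. $\square$
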